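# ON THE MAXIMUM PRINCIPLE FOR ARBITRARY CLOSED ENDPOINT SETS BEYOND LIPSCHITZ DYNAMICS

Claude

*Autonomous unpublished manuscript*

## Introduction.

The maximum principle has been given two different foundations. The first, presented concisely by Hoàng Tụy [5], combines the separation of convex sets with a fixed point theorem. It asks little of the dynamics: finitely many switchings suffice, and smoothness can be reduced to continuity together with a first order expansion at the optimum [3], [12], [15]. But the endpoint set enters only through a convex approximation. The second foundation, due to Clarke [2] and Mordukhovich [8], admits every closed endpoint set and expresses transversality by the limiting normal cone. But it needs a Lipschitz-type condition on the dynamics, even when it is recast as a separation argument [14].

These advantages cannot simply be added. From an example of Bressan [1], Sussmann [13] deduced that transversality with the limiting normal cone, or even with Clarke's cone, is false when the optimal vector field is only differentiable along the optimal trajectory. The recent compatibility results of Motta, Palladino and Rampazzo [9] restrict the endpoint set, which must be locally prox-regular or locally contain its Clarke tangent cone.

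In this paper the endpoint set is only assumed closed, and we determine what has to be added to the limiting normal cone. The vector fields are continuous in the state, integrably bounded and closed under finite switching. The optimal field and the cost are Lipschitzian up to a remainder which is negligible to first order at the optimum, and the endpoint mapping is continuous, and differentiable at that point. We prove an alternative: *either the maximum principle holds with the limiting normal cone, or it holds with a singular multiplier which is normal to the set in a cohomological sense.* Here "singular" means that the cost multiplier is zero and the Hamiltonian does not depend on the control.

Cohomological normals have an index, and those of index 0 give the limiting normal cone. If the optimal field is differentiable along the trajectory and the singular multipliers form a space of dimension $k$, then indices at most $k-1$ suffice. In particular the limiting normal cone is correct when $k\le1$. For every $k\ge2$ the bound $k-1$ cannot be lowered.

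Section 1 contains an abstract multiplier rule, and section 2 verifies its hypotheses for differential equations. Section 3 gives the maximum principle and the examples showing that the bound is sharp.

The cones themselves are known in another field. Up to sign, they are the fibres of the microsupport of Kashiwara and Schapira [7] and of its truncations [6], for the constant sheaf on the set. Vichery [16] built a subdifferential from the microsupport and compared it with the usual ones. Lemma 1.2 below adapts the non-characteristic deformation lemma of [7], and Lemma 3.1 is a truncated form of a limit property used in [16].

## 1. An abstract multiplier rule.

Norms are Euclidean, $B$ is the closed unit ball, and covectors are written as rows. For a real function, $\partial$ denotes the limiting subdifferential [10]. For a cone $Q$, we write $Q^*$ for the set of covectors nonnegative on $Q$. Cohomology is that of Alexander and Spanier, with coefficients in a fixed field.

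Let $S\subset R^m$ be closed, let $x\in S$, and let $\varphi$ be a $C^1$ function near $x$. Put

$$\Gamma^i(\varphi,x)=\varinjlim_{O}H^i\big(S\cap O,\ S\cap O\cap\{\varphi<\varphi(x)\}\big),$$

where $O$ runs over the open neighbourhoods of $x$. If $\Gamma^i(\varphi,x)\ne0$, we call $-\varphi'(x)$ a *normal of index* $i$ to $S$ at $x$. For $0\le j\le\infty$, let $N_S^j(x)$ consist of all limits of normals of index at most $j$ at points of $S$ tending to $x$. Put also $N_S^{-1}(x)=\{0\}$. These cones increase with $j$, have closed graphs, and transform as covectors under $C^1$ changes of coordinates.

For example, let $S$ be the union of the two nonnegative half-axes of the plane. Then $N^0_S(0)$ consists of the nonpositive quadrant and the two axes, whereas $N^1_S(0)=N_S^\infty(0)=\{\xi:\xi_1\xi_2\ge0\}$. Clarke's normal cone is the whole plane. For every nonempty closed subanalytic $S$, the graph of $N_S^\infty$ has dimension only $m$ [7, Ch. VIII].

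Consider now sets $Z\subset R\times R^m$ and $E\subset R^m$, a mapping $\Phi=(\Phi_0,\Phi_1)$ from a neighbourhood of $0\in R^d$ into $R\times R^m$, and a closed convex cone $Q\subset R^d$ with nonempty interior. One should think of $Z$ as the set of attainable values of the cost and the constraints, and of $\Phi$ as a first order model. Assume that:

(I) $\Phi$ is Lipschitzian near 0 and $\Phi(0)=0$.

(II) There is a compact set $\mathcal T$ of $m\times d$ matrices with the following property. For every $\gamma>0$, on some neighbourhood of 0, $\Phi_1$ is a uniform limit of $C^1$ mappings whose derivatives stay within $\gamma$ of $\mathcal T$.

(III) For every $\eta>0$ and all sufficiently small $\varepsilon>0$ there is a compact set $Z_0\subset Z$ such that, for every $\delta>0$, some continuous mapping $\zeta=(\zeta_0,\zeta_1):Q\cap\varepsilon B\to Z_0+\delta B$ satisfies $|\zeta-\Phi|\le\varepsilon\eta$.

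(IV) $E$ is closed, $0\in E$, and $Z$ does not meet $(-\infty,0)\times E$.

Condition (II) says that $\mathcal T$ is a derivate container in the sense of Warga [18]. Condition (III) is a parametrized form of the approximations in [5]. The number $\delta$ makes room for equations whose solutions are not unique.

**THEOREM 1.** *If* (I)–(IV) *hold, then at least one of the following is true.*

(A) *There are $\lambda_0\ge0$ and $\xi\in N^0_E(0)$, not both zero, such that*

$$\partial(\lambda_0\Phi_0+\xi\Phi_1)(0)\cap Q^*\ne\emptyset .$$

(B) *There are a nonzero $\xi\in N_E^\infty(0)$ and $T\in\mathcal T$ such that $\xi T=0$.*

*If $\Phi_1=T$ is linear, $\mathcal T=\{T\}$, and the range of $T$ has codimension $k$, then $N^\infty_E(0)$ may be replaced by $N^{k-1}_E(0)$.*

Three lemmas precede the proof. Besides the usual axioms of cohomology and its continuity on compact pairs [11], they use two standard facts about locally compact metric spaces (see [7, Ch. II]).

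(a) If an open pair $(O,W)$ is the union of an increasing sequence of open pairs $(O_\nu,W_\nu)$, there is a natural exact sequence

$$0\to{\varprojlim}^1H^{i-1}(O_\nu,W_\nu)\to H^i(O,W)\to\varprojlim H^i(O_\nu,W_\nu)\to0 .$$

(b) Let $W\subset W'$ be open and $K$ compact. Suppose that $\varinjlim H^i(O\cap W',O\cap W)=0$ for all $i\le j$ whenever $O$ runs over the neighbourhoods of a point of $K$. Then the same is true when $O$ runs over the neighbourhoods of $K$. (These groups are, respectively, the stalk cohomology and the hypercohomology over $K$ of one complex of sheaves.)

**Lemma 1.1.** (i) $N_S^0(x)$ is the limiting normal cone.

(ii) Let $v$ be a continuous vector field and $t_0>0$. Suppose that $y+tv(y)\in S$ for all $y\in S$ near $x$ and $0\le t\le t_0$. Then $\xi v(x)\le0$ for all $\xi\in N_S^\infty(x)$. In particular, if $S$ is convex, each $N^j_S(x)$ with $j\ge0$ is the usual normal cone.

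(iii) $N^\infty_{R^d\times S}(q,x)\subset\{0\}\times N^\infty_S(x)$.

*Proof.* We have $\Gamma^0(\varphi,x)\ne0$ exactly when $x$ is a local minimum point of $\varphi$ on $S$. Thus the normals of index 0 are the regular normals [10, Theorem 6.11], which gives (i).

The hypothesis of (ii) also holds at nearby points. It therefore suffices to show that all $\Gamma^i(\varphi,x)$ vanish when $\varphi'(x)v(x)<0$. Given $O$, choose $t_1>0$ and then a neighbourhood $O'$ of $x$ sufficiently small. The homotopy $y+tv(y)$, $0\le t\le t_1$, moves $S\cap O'$ within $S\cap O$, decreases $\varphi$, and ends in $\{\varphi<\varphi(x)\}$. Hence restriction from $O$ to $O'$ is zero. For convex $S$, take $v(y)=e-y$ with any $e\in S$.

Finally, (iii) is a case of the estimate $SS(F\boxtimes G)\subset SS(F)\times SS(G)$ for microsupports [7, Proposition 5.4.1].

When a centre $x_0$ has been fixed, we write $S_r=\{x\in S:|x-x_0|<r\}$.

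**Lemma 1.2.** Let $c,L,r>0$, let $j$ be finite, and put $M=2+L/c$. Let $\varphi$ be continuous on $\{|x-x_0|<Mr\}$ and of class $C^1$ near the points where $\varphi\ge0$. Suppose that $\varphi<Lr$ on $S_r$ and that

$$\operatorname{dist}\big(-\varphi'(x),N^j_S(x)\big)\ge c\qquad(x\in S_{Mr},\ \varphi(x)\ge0).$$

Then for $i\le j$ the restriction

$$H^i(S_{Mr},S_{Mr}\cap\{\varphi<0\})\to H^i(S_r,S_r\cap\{\varphi<0\})$$

is zero.

*Proof.* Choose a $C^1$ function $\chi\ge0$ with compact support in $\{|x-x_0|<Mr\}$, such that $\chi=Lr$ on $x_0+rB$ and $|\chi'|<c$. Put

$$W_t=\{x\in S_{Mr}:\varphi(x)<t\chi(x)\}\quad(0\le t\le1),\qquad W_\infty=S_{Mr}.$$

Then $S_r\subset W_1$. Call $(s,i)$ *allowed* if either $s\le1$ and $i<j$, or $s=\infty$ and $i\le j$.

We first show that, if $(s,i)$ is allowed and $t<\min(s,1)$, every class in $H^i(W_s,W_t)$ vanishes on $(W_{t'},W_t)$ for some $t'>t$. The set

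$$K=\{x\in S\cap\operatorname{supp}\chi:\varphi(x)=t\chi(x)\}$$

is compact, and each of its neighbourhoods contains $W_{t'}\setminus W_t$ when $t'$ is close to $t$. By (b) and excision, it suffices to check that $\varinjlim_{O\ni x}H^i(O\cap W_s,O\cap W_t)=0$ for $x\in K$ and allowed $(s,i)$.

If $x\in W_s$, this limit is $\Gamma^i(\varphi-t\chi,x)$, which vanishes because $|\chi'|<c$. If $x\notin W_s$, then $s\le1$ and $\varphi(x)=\chi(x)=0$. The exact sequence of a triple places the limit between $\Gamma^i(\varphi-t\chi,x)$ and $\Gamma^{i+1}(\varphi-s\chi,x)$. Both vanish, since now $i+1\le j$.

Next we prove, by induction on $i$, that for allowed $(s,i)$ every $\alpha\in H^i(W_s,W_0)$ vanishes on $(W_{\min(s,1)},W_0)$. Let $t$ be the supremum of the numbers $t'\le\min(s,1)$ for which $\alpha$ vanishes on $(W_{t'},W_0)$. By induction, $H^{i-1}(W_{t'},W_0)=0$ for all $t'\le1$. Hence (a) shows that $\alpha$ vanishes on $(W_t,W_0)$, and so $\alpha$ comes from $H^i(W_s,W_t)$. By the first part of the proof, $t<\min(s,1)$ is impossible.

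The case $s=\infty$ proves the lemma.

The next lemma takes the place of the fixed point theorem. It solves $k$ continuously perturbed equations on an arbitrary closed set, under a hypothesis on normals of index less than $k$.

**Lemma 1.3.** Given $k\ge0$ and $c,L>0$, there is $M>0$ with the following property. Let $S$ be closed, $x_0\in S$, $a>0$, and $X=S\cap(x_0+MaB)$. Let $\Pi$ be a $C^1$ mapping from a neighbourhood of $x_0+MaB$ into $R^k$, with $\Pi(x_0)=0$, $|\Pi'|\le L$, and

$$\operatorname{dist}\big(\lambda\Pi'(x),N_S^{k-1}(x)\big)\ge c\qquad(x\in X,\ |\lambda|=1).\tag{1}$$

Let $D$ be the closed ball of radius $2a$ about 0 in a Euclidean space $V$. Then every continuous $G:X\times D\to R^k\times V$ satisfying $|G(x,u)-(\Pi(x),u)|\le a$ has a zero.

*Proof.* For $k=0$, apply Brouwer's theorem to $G(x_0,\cdot)$. Let $k\ge1$ and put

$$M_1=2+(L+1)/c,\qquad r_i=3kaM_1^{\,i},\qquad M=3kM_1^{\,k}.$$

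Choose a $k$-simplex $\Delta\subset R^k$ with $3aB\subset\Delta\subset3kaB$. For each nonempty proper face $\sigma$ put

$$\varphi_\sigma(x)=\operatorname{dist}(\Pi(x),\sigma)-a,\qquad U_\sigma=\{\varphi_\sigma<0\}.$$

Near the points where it is nonnegative, $\varphi_\sigma$ is $C^1$, with derivative of the form $\lambda\Pi'$, $|\lambda|=1$. Also $\varphi_\sigma<(L+1)r_i$ on $S_{r_i}$. Thus Lemma 1.2 applies, with $j=k-1$, to the radii $r_i$ and $r_{i+1}$ for each $i<k$.

By a chain in a set we shall mean a linear functional on its Alexander–Spanier cochains. Restriction of cochains is surjective, so the chains in a subset form a subcomplex, and the resulting homology is dual to cohomology. Lemma 1.2 therefore gives, for $i<k$:

$$\text{every $i$-cycle of }(S_{r_i},S_{r_i}\cap U_\sigma)\text{ bounds in }(S_{r_{i+1}},S_{r_{i+1}}\cap U_\sigma).\tag{2}$$

Orient the faces and use the augmented simplicial boundary, so that the boundary of a vertex is the empty face. Let $c_\emptyset$ be the 0-chain given by the point $x_0$. For each face $\sigma$ of dimension $i<k$ we construct an $(i+1)$-chain $c_\sigma$ in $S_{r_{i+1}}$ and an $i$-chain $b_\sigma$ in $S_{r_{i+1}}\cap U_\sigma$ such that

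$$\partial c_\sigma=b_\sigma-c_{\partial\sigma}.\tag{3}$$

Here the notation is extended linearly in the subscript. Suppose this has been done in lower dimensions. Then $c_{\partial\sigma}$ is an $i$-chain in $S_{r_i}$. Its boundary is zero if $i=0$, and otherwise equals $b_{\partial\sigma}$, which is a chain in $S_{r_i}\cap U_\sigma$. So (2) provides $c_\sigma$ and $b_\sigma$.

By (3), $b$ is an augmentation-preserving chain map on the boundary complex of $\Delta$, and $b_{\partial\Delta}=\partial c_{\partial\Delta}$. The chain $\Pi_*b_\sigma$ lies in the convex set $\sigma+aB$, which misses 0. By the acyclic carrier theorem, $\Pi_*b_{\partial\Delta}$ represents the class of $\partial\Delta$ in the reduced homology of $R^k\setminus\{0\}$. This class is not zero.

Put $A=\{x\in X:|\Pi(x)|\ge2a\}$. Then $c_{\partial\Delta}$ is a cycle of $(X,A)$ whose image in $(R^k,R^k\setminus\{0\})$ does not bound. Hence

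$$\Pi^*:H^k(R^k,R^k\setminus\{0\})\to H^k(X,A)$$

is nonzero. By the Künneth formula, the mapping

$$\Pi\times\mathrm{id}:(X,A)\times(D,\partial D)\to\big(R^k\times V,(R^k\times V)\setminus\{0\}\big)$$

is also nonzero in cohomology. Its norm is at least $2a$ on $(A\times D)\cup(X\times\partial D)$, so it is homotopic to $G$ as a mapping of pairs. If $G$ had no zero, it would induce the zero homomorphism. This proves the lemma.

*Proof of Theorem 1.* Suppose that (B) is false. For $0<\gamma<1$ consider the closed convex cone

$$Q_\gamma=\{q:q+\gamma|q|B\subset Q\}.$$

We claim that there is a constant $C$ with the following property. Let $2C\eta\le\gamma$. Let $q\in Q_\gamma$ be nonzero and sufficiently small, with $\Phi_1(q)\in E$, and put $\varepsilon=2|q|$. Then for every $\zeta$ as in (III) there is a point $q'$ such that

$$|q'-q|\le C\varepsilon\eta,\qquad\zeta_1(q')\in E.\tag{4}$$

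Notice that the ball $q+C\varepsilon\eta B$ lies in the domain $Q\cap\varepsilon B$ of $\zeta$.

In the general case, compactness and the failure of (B) give $c>0$ such that

$$|\lambda T|+|\lambda+\xi|\ge3c\qquad\big(|\lambda|=1,\ T\in\mathcal T,\ e\in E\cap cB,\ \xi\in N_E^\infty(e)\big).$$

By (II), on a fixed neighbourhood of 0 we can choose a $C^1$ mapping $\tilde\Phi$ within $\varepsilon\eta$ of $\Phi_1$, with derivatives within $c$ of $\mathcal T$. Apply Lemma 1.3 with $k=m$, $V=\{0\}$, $a=3\varepsilon\eta$, $S=R^d\times E$, $x_0=(q,\Phi_1(q))$, and

$$\Pi(q',e)=\tilde\Phi(q')-\tilde\Phi(q)+\Phi_1(q)-e,\qquad G(q',e)=\zeta_1(q')-e.$$

Condition (1) follows from Lemma 1.1(iii), and $|\Pi'|$ has a bound depending only on $\mathcal T$ and $c$. We obtain (4) with $C=3M$.

In the linear case we assume only that no nonzero element of $N_E^{k-1}(0)$ annihilates the range $V$ of $T$. Let $P$ be the orthogonal projection onto $V^\perp\cong R^k$, and let $T^+:V\to R^d$ be a right inverse of $T$. Then (1) holds near 0 for $S=E$, $\Pi=P$ and some $c>0$. Put $x_0=Tq$, $a=\varepsilon\eta$, and

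$$q'(e,u)=q+T^+\big((I-P)(e-x_0)-u\big),\qquad G(e,u)=e-\zeta_1(q'(e,u)).$$

Since $e-Tq'(e,u)=Pe+u$, Lemma 1.3 applies. It gives (4) with $C=|T^+|(M+2)$. The claim is proved.

Let $L_0$ be a Lipschitz constant of $\Phi$, and choose $\eta$ so that also $4(L_0C+1)\eta\le\gamma$. If a point $q$ as above satisfied $\Phi_0(q)<-\gamma|q|$, then (4) would give

$$\zeta(q')\in(-\infty,-\gamma|q|/2]\times E .$$

Since $\delta$ is arbitrary, the compact set $Z_0$ would meet this closed set, contrary to (IV). Consequently 0 is a local solution of the problem

$$\text{minimize }\Phi_0(q)+\gamma|q|\quad\text{subject to }q\in Q_\gamma,\ \Phi_1(q)\in E .$$

The data of this problem are Lipschitzian. The multiplier rule for such problems [17, §5.6], together with the sum rule, gives a unit vector $\Lambda_\gamma\in[0,\infty)\times N^0_E(0)$ and a covector

$$v_\gamma\in\partial(\Lambda_\gamma\Phi)(0)\cap(Q_\gamma^*+\gamma B).$$

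Let $\gamma\to0$ along a sequence for which $\Lambda_\gamma\to\Lambda$ and $v_\gamma\to v$. Since $\partial(\Lambda_\gamma\Phi)(0)\subset\partial(\Lambda\Phi)(0)+L_0|\Lambda_\gamma-\Lambda|B$, we have $v\in\partial(\Lambda\Phi)(0)$. Every interior point of $Q$ belongs to $Q_\gamma$ for small $\gamma$, so $v\in Q^*$. Thus (A) holds. Q. E. D.

## 2. Variations of trajectories.

Let $\Omega\subset R^n$ be open. Let $F$ be a family of mappings $f(\sigma,t):\Omega\times[0,1]\to R^n$, each continuous in $\sigma$, measurable in $t$, and bounded by an integrable function of $t$. As in [5], we assume $F$ to be *convex-under-switching*: if $f^1,f^2\in F$ and $0<\theta<1$, the field equal to $f^1$ for $t\le\theta$ and to $f^2$ for $t>\theta$ belongs to $F$. A *trajectory* is an absolutely continuous solution on $[0,1]$ of $\dot x=f(x,t)$ for some $f\in F$.

Fix a trajectory $\bar x$ of a field $\bar f\in F$, and put $\bar z=(\bar x(0),\bar x(1))$. Our only further assumption concerns $\bar f$.

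(V) For some $\rho>0$ and all $|y|\le\rho$,

$$\bar f(\bar x(t)+y,t)=\bar f(\bar x(t),t)+b(y,t)+r(y,t).$$

Here $b$ is measurable in $t$ and Lipschitzian in $y$ with an integrable constant $l(t)$, and $b(0,t)=0$. Moreover $|r(y,t)|\le l(t)|y|$, and $r(y,t)=o(|y|)$ as $y\to0$ for almost every $t$.

The case $r=0$ is that of a Lipschitzian field. The case where $b$ is linear in $y$ is that of a field differentiable along $\bar x$. Let $\mathcal A$ be the set of measurable matrix functions $A(t)$ which, for almost every $t$, belong to Clarke's generalized Jacobian of $b(\cdot,t)$ at 0.

Choose $f^1,\dots,f^h\in F$ and put $v_i(t)=(f^i-\bar f)(\bar x(t),t)$. For small $q=(\omega,s)\in R^n\times R^h$ let $y_q$ be the solution of

$$\dot y=b(y,t)+\sum_i s_iv_i(t),\qquad y(0)=\omega,\tag{5}$$

and put $\Psi(q)=(y_q(0),y_q(1))$. Let $\Psi_A$ be the linear mapping obtained when $b(y,t)$ is replaced by $A(t)y$, and let $\mathcal S=\{\Psi_A:A\in\mathcal A\}$. Finally, let $\mathcal R$ be the set of points $(x(0),x(1))-\bar z$, where $x$ is a trajectory with $\max|x-\bar x|\le\rho$.

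**THEOREM 2.** *Under these assumptions $\Psi$ satisfies* (I), *the set $\mathcal S$ satisfies* (II) *for $\Psi$, and*

$$\partial(\mu\Psi)(0)\subset\mu\mathcal S\qquad(\mu\in R^{2n}).\tag{6}$$

*Moreover,* (III) *holds for $\mathcal R$ and $\Psi$, with $Q=R^n\times R^h_+$.*

We divide the proof into three steps.

I. Condition (I) follows from Gronwall's lemma. For (II) we use Warga's smoothing argument [18]. Let $b_\nu$ be the mollification of $b$ in $y$ at scale $1/\nu$. The corresponding mappings $\Psi_\nu$ are $C^1$ and converge uniformly to $\Psi$ near 0. Their derivatives are $\Psi_\nu'(q)=\Psi_{A_{\nu,q}}$, where $A_{\nu,q}(t)$ is the Jacobian of $b_\nu$ along the corresponding solution.

Let $\nu\to\infty$ and $q\to0$ along any sequence. We have $|A_{\nu,q}|\le l$, and the distance from $A_{\nu,q}(t)$ to the generalized Jacobian tends to zero almost everywhere. A subsequence therefore converges weakly in $L^1$, and by Mazur's theorem its limit $A$ belongs to $\mathcal A$. Weak convergence under a common integrable bound implies uniform convergence of the solutions of the linear equations, by Ascoli's theorem and uniqueness. Hence $\Psi_\nu'(q)\to\Psi_A$ along the subsequence. The same argument shows that $\mathcal S$ is compact, and (II) follows.

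If $v$ is a regular subgradient of $\mu\Psi$ at $q$, there is a $C^1$ function $\varphi$ with $\varphi'(q)=v$ such that $\mu\Psi-\varphi$ has a strict local minimum at $q$. Then $\mu\Psi_\nu-\varphi$ has local minimum points $q_\nu\to q$, so $v=\lim\mu\Psi_\nu'(q_\nu)$. Letting $q\to0$ gives (6).

II. Let $\varepsilon\le1/h$ be small, and let $q=(\omega,s)\in Q\cap\varepsilon B$. We use the switching construction of [5, Lemma 2.3]. Divide $[0,1]$ into $J$ equal intervals, and mark in each of them consecutive subintervals of lengths $s_1/J,\dots,s_h/J$. Let $\chi_i^s$ be the characteristic function of the union of the $i$-th subintervals. For every integrable $\varphi$,

$$\int_0^t(\chi^s_i-s_i)\varphi\to0\quad\text{as }J\to\infty,\text{ uniformly in }t\text{ and }s.\tag{7}$$

This is clear for continuous $\varphi$, and follows in general by density.

The field $\bar f+\sum\chi_i^s(f^i-\bar f)$ belongs to $F$. For its trajectories, $y=x-\bar x$ satisfies

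$$\dot y=R_s(y,t):=b(y,t)+r(y,t)+\sum_i\chi_i^s(t)(f^i-\bar f)(\bar x(t)+y,t),\qquad y(0)=\omega.\tag{8}$$

Enlarge $l$ so that it bounds all $|f^i-\bar f|$. Then $|R_s|\le2l|y|+l\sum\chi_i^s$. By (7) and Gronwall's lemma, for large $J$ all solutions of (8) satisfy $|y|\le c\varepsilon<\rho$, with $c$ independent of $\varepsilon$. Put

$$w_\varepsilon(t)=\sup_{|y|\le c\varepsilon}\Big(\varepsilon^{-1}|r(y,t)|+\max_i\big|(f^i-\bar f)(\bar x(t)+y,t)-v_i(t)\big|\Big).$$

By dominated convergence, $\int_0^1w_\varepsilon\to0$ as $\varepsilon\to0$. Applying (7) to $w_\varepsilon$ and to the $v_i$, we can fix $J=J(\varepsilon)$ so that every solution of (8) satisfies

$$\Big|y(t)-\omega-\int_0^t\Big(b(y(t'),t')+\sum_i s_iv_i(t')\Big)dt'\Big|\le(h+1)\varepsilon\int_0^1w_\varepsilon+\varepsilon^2 .$$

Comparing with (5), we obtain

$$\max|y-y_q|=o(\varepsilon),\tag{9}$$

uniformly in $q$ and in the choice of the solution.

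III. It remains to deal with non-uniqueness in (8). Keep $\varepsilon$ and $J$ fixed. Let $\Sigma$ be the set of pairs $(q,y)$, where $q\in Q\cap\varepsilon B$ and $y$ solves (8). By Ascoli's theorem and dominated convergence, $\Sigma$ is compact. Hence so is the set $Z_0\subset\mathcal R$ of the corresponding points $(y(0),y(1))$.

For $\theta>0$ consider the delayed equation

$$\dot y(t)=R_s(y(t-\theta),t),\qquad y(t)=\omega\quad(t\le0).$$

Successive integration gives a unique solution $y_q^\theta$. It obeys the same bound $c\varepsilon$ and depends continuously on $q$. These functions are equicontinuous, and every limit point of pairs $(q,y^\theta_q)$ as $\theta\to0$ belongs to $\Sigma$. Thus, for small $\theta$, all the pairs lie in a prescribed neighbourhood of $\Sigma$. By (9) and the continuity of $\Psi$, the mapping $\zeta(q)=(y_q^\theta(0),y_q^\theta(1))$ has the properties required in (III). Theorem 2 is proved.

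## 3. The maximum principle and the sharpness of the index bound.

We keep the assumptions of section 2. Let $E\subset R^m$ be **any closed set**, and let $p_0:\Omega\times\Omega\to R$ and $p:\Omega\times\Omega\to R^m$ be continuous. The problem is to minimize $p_0(x(0),x(1))$ over the trajectories satisfying

$$p(x(0),x(1))\in E .$$

We assume:

(VI) $p$ is differentiable at $\bar z$, and $p_0(z)=g(z)+o(|z-\bar z|)$ for a function $g$ which is Lipschitzian near $\bar z$.

Call $(\lambda_0,\xi)\in[0,\infty)\times R^m$ a *multiplier* if there are $A\in\mathcal A$ and an absolutely continuous $\psi$ such that

$$\dot\psi(t)=-\psi(t)A(t)\quad\text{a.e.},\tag{10}$$

$$(\psi(0),-\psi(1))\in\lambda_0\partial g(\bar z)+\xi p'(\bar z),\tag{11}$$

$$\int_0^1\psi(t)\bar f(\bar x(t),t)\,dt=\max_{f\in F}\int_0^1\psi(t)f(\bar x(t),t)\,dt.\tag{12}$$

Call it *singular* if $\lambda_0=0$ and $\psi$ can be chosen so that, in addition, for every $f\in F$,

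$$\psi(t)f(\bar x(t),t)=\psi(t)\bar f(\bar x(t),t)\quad\text{a.e.}\tag{13}$$

When $b$ is linear in $y$, the singular multipliers form a linear space.

**THEOREM 3.** *Let $F$ be as in section 2, let* (V) *and* (VI) *hold, and let $\bar x$ be locally optimal in the uniform norm. Then there is a nonzero multiplier $(\lambda_0,\xi)$ such that*

(A) *$\xi$ belongs to the limiting normal cone of $E$ at $p(\bar z)$, or*

(B) *the multiplier is singular and $\xi\in N_E^\infty(p(\bar z))$.*

*If $b$ is linear in $y$ and the space of singular multipliers has dimension $k$, then $N_E^\infty$ may be replaced by $N_E^{k-1}$. In that case,* (A) *can always be achieved when $k\le1$.*

*Proof.* We may suppose that $p(\bar z)=0$ and that $\bar x$ is optimal within distance $\rho$. Choose $f^1,\dots,f^h\in F$ and use the notation of section 2. Put

$$Z=\{(p_0(\bar z+z)-p_0(\bar z),\ p(\bar z+z)):z\in\mathcal R\},$$

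$$\Phi_0=g(\bar z+\Psi)-g(\bar z),\qquad\Phi_1=p'(\bar z)\Psi,\qquad\mathcal T=p'(\bar z)\mathcal S .$$

Theorem 2 gives (I) and (II). It also gives (III), by (VI) and the uniform continuity of $p_0$ and $p$ near $\bar z$. Optimality gives (IV). We can therefore apply Theorem 1.

In case (A) of that theorem, the chain rule for limiting subdifferentials [10, Theorem 10.49] and (6) provide

$$\mu=(\mu_0,\mu_1)\in\lambda_0\partial g(\bar z)+\xi p'(\bar z),\qquad A\in\mathcal A,$$

with $\mu\Psi_A\in Q^*$. In case (B) we have $\mu\Psi_A=0$ for $\mu=\xi p'(\bar z)$ and some $A\in\mathcal A$, and we put $\lambda_0=0$. Let $\psi$ solve (10) with $\psi(1)=-\mu_1$. Then

$$\mu\Psi_A(\omega,s)=(\mu_0-\psi(0))\,\omega-\sum_i s_i\int_0^1\psi v_i\,dt .$$

Thus $\psi(0)=\mu_0$, which is (11). We have obtained one of the following:

(A′) $\xi\in N^0_E(0)$, and $\int\psi v_i\le0$ for all $i$;

(B′) $\lambda_0=0$, $\xi\in N^\infty_E(0)$, and $\int\psi v_i=0$ for all $i$.

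Notice that (13) is equivalent to the vanishing of $\int_0^1\psi\,(f-\bar f)(\bar x,t)\,dt$ for all $f\in F$, because we may switch from $f$ to $\bar f$ at any time.

If $b$ is linear, then so is $\Phi_1$. As the finite subfamily grows, the annihilator of the range of $\Phi_1$ decreases to the space of singular multipliers. It therefore equals this space for all sufficiently large subfamilies. For these, Theorem 1 gives (B′) with $N_E^{k-1}$ in place of $N^\infty_E$.

The triples $(\psi,\lambda_0,\xi)$ which satisfy (10) for some $A\in\mathcal A$, together with (11) and $\lambda_0+|\xi|=1$, form a compact set, by the argument of step I in section 2. Those satisfying (A′) or (B′) form a nonempty closed subset, which decreases as the subfamily grows. Some triple belongs to all these subsets.

This triple satisfies (A′) for every subfamily, or (B′) for every subfamily. Otherwise it would satisfy neither for the union of two subfamilies. This gives (A) or (B).

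Finally, (B) is impossible for $k=0$, and is a special case of (A) for $k=1$. Q. E. D.

We now show that every index is needed. For $k=2$ the conclusion is that of Bressan [1] and Sussmann [13].

**THEOREM 4.** *For every $k\ge2$ there is a problem satisfying the hypotheses of Theorem 3, with $n=m=2k$, in which:*

1) *$F$ consists of one everywhere differentiable field, $b=0$, and $p_0$ and $p$ are linear;*

2) *the space of singular multipliers has dimension $k$;*

3) *no nonzero multiplier satisfies $\xi\in N_E^{k-2}(p(\bar z))$.*

The set $E$ will be the complement of a thin tube around a rapidly oscillating surface. Two lemmas allow us to estimate its normals.

**Lemma 3.1.** Let closed sets $S^\nu$ decrease to $S$, and let $j$ be finite. Then the graph of $N_S^j$ is contained in the closure of the union of the graphs of the $N^j_{S^\nu}$.

*Proof.* Suppose that $x_0\in S$, $\varphi(x_0)=0$, and $(x_0,-\varphi'(x_0))$ is outside this closure. We must show that $\Gamma^i(\varphi,x_0)=0$ for $i\le j$. For small $r$ and $0<\gamma\le r$, Lemma 1.2 applies to $\varphi+\gamma$ on every $S^\nu$, with one constant $M$. Write

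$$H^i(r,\gamma)=H^i(S_r,S_r\cap\{\varphi<-\gamma\}).$$

Restrict a class in $H^i(2Mr,\gamma/2)$ to the compact pair cut out of $S$ by the ball $x_0+MrB$ and the inequality $\varphi\le-\gamma$. By continuity, the restriction extends to the corresponding pair for some $S^\nu$. By Lemma 1.2 it then vanishes in $H^i(r,\gamma)$.

Thus $H^i(2Mr,\gamma/2)\to H^i(r,\gamma)$ is zero for all $i\le j$. It follows that restriction from radius $2Mr$ to radius $r$ induces zero on both $\varprojlim$ and $\varprojlim^1$ as $\gamma\to0$. By (a), the composition of two such restrictions, $H^i(4M^2r,0)\to H^i(r,0)$, is zero. This proves the lemma.

**Lemma 3.2.** Let $S=\{(u,w,v)\in R\times R^{k-1}\times R^k:u\le|w|\}$. At every point of $S$, each element of $N_S^{k-2}$ has the form $|\mu|\,du+\mu\,dw$ with $\mu\in R^{k-1}$.

*Proof.* Covectors of this form make up a closed set, so it suffices to consider normals of index at most $k-2$. Away from $\{u=0,\ w=0\}$, the set is locally the whole space or a smooth half-space, and Lemma 1.1(ii) gives the result. By translation in $v$, only the origin remains.

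The set $S$ is invariant under translation by every vector $(u,w,v)$ with $u\le-|w|$. By Lemma 1.1(ii), every normal therefore has the form $-\varphi'(0)=\alpha\,du+\mu\,dw$ with $\alpha\ge|\mu|$. Suppose $\alpha>|\mu|$. Near the origin we then have

$$\{\varphi<\varphi(0)\}=\{u>a(w,v)\},$$

where $a$ is $C^1$, $a(0,0)=0$, and $|a_w|\le\kappa<1$.

Let $O=\{|u|<r,\ |w|<r,\ |v|<r'\}$, where $r$ is small and $r'\le r$ is so small that $|a(0,v)|<(1-\kappa)r/2$ for $|v|<r'$. Raising $u$ to $|w|$ shows that $S\cap O\cap\{\varphi<\varphi(0)\}$ is homotopy equivalent to the open set

$$G=\{(w,v):|w|<r,\ |v|<r',\ a(w,v)<|w|\}.$$

The function $|w|-a(w,v)$ increases along rays in $w$ and is positive for $|w|\ge r/2$. Hence $G\setminus\{w=0\}$ is homotopy equivalent to a sphere of dimension $k-2$.

The removed set is a closed submanifold of $G$ of codimension $k-1$, or is empty. So the inclusion of its complement in $G$ is surjective in homology up to degree $k-2$. Therefore $G$ is nonempty and has no reduced homology in degrees at most $k-3$. Since $S\cap O$ is star-shaped, $\Gamma^i(\varphi,0)=0$ for $i\le k-2$. Thus $\alpha=|\mu|$ for all normals of these indices.

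*Proof of Theorem 4.* We use coordinates $(\tau,z,y)\in R\times R^{k-1}\times R^k$.

I. *The surface.* We use the Smale–Hirsch theorem [4] for immersions of the torus $R^{k-1}/\mathbb Z^{k-1}$ in $R^k$. It states that taking the derivative gives a bijection from their regular homotopy classes to the homotopy classes of mappings of the torus into the space of injective $k\times(k-1)$ matrices. This space is connected.

Choose a smooth immersion $\iota$ whose derivative is null-homotopic. The immersion $z\mapsto\iota(8z)$ has the same property. Hence there is a smooth family of immersions $\iota_\theta$, $0\le\theta\le1$, joining $\iota$ to $\iota(8\,\cdot)$ and constant near both ends. Define

$$e(\tau,z)=\tau^2\iota_\theta(8^\nu z)\qquad\text{for }\tau=2^{-\nu-\theta},\quad\nu=0,1,\dots,\quad0\le\theta\le1,$$

and put $e=0$ for $\tau\le0$. The mapping $e$ is periodic in $z$ and smooth for $0<\tau<1$. Uniformly in $z$,

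$$|e|=O(\tau^2),\qquad|e_\tau|=O(\tau),\qquad|e_z^+|=O(\tau),\tag{14}$$

where $e_z^+$ is the left inverse of $e_z$ which vanishes on the orthogonal complement of its range. The last estimate holds because $8^\nu$ is comparable to $\tau^{-3}$. The first estimate shows that $e$ is also differentiable at $\tau=0$, with derivative zero.

II. *The tube.* Let $\mathbf n(\tau,z)$ be a smooth unit normal to the range of $e_z$. For $s\in R$ and $z',w\in R^{k-1}$ put

$$\Theta(\tau,z',s,w)=\big(\tau,\ z'+w,\ e(\tau,z')+s\,\mathbf n(\tau,z')\big).$$

On $\{s=0,\ w=0\}$, this mapping parametrizes the graph of $e$ and has an invertible derivative. By the tubular neighbourhood theorem and periodicity, there is a continuous function $\delta:(0,1/2]\to(0,1)$ such that $\Theta$ is a diffeomorphism of

$$\{0<\tau<1/2,\ |s|<\delta(\tau),\ |w|<\delta(\tau)\}$$

onto an open set $W$. We regard $z',s,w$ as functions on $W$. On the graph of $e$,

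$$dw=dz-e_z^+(dy-e_\tau\,d\tau).$$

By (14), after decreasing $\delta$ we have, throughout $W$ and for some constant $C$,

$$|dw-dz|\le C\tau,\qquad|s\,ds|\le\tau .\tag{15}$$

Define $\beta$ by $\beta(0)=0$ and $\beta'(\tau)=\min\{\tau,\min_{[\tau,1/2]}\delta^2\}$. Then $0<\beta<\delta^2$ and $0<\beta'\le\tau$ for $\tau>0$. In $W$ put

$$U=\{|w|<\beta(\tau)-s^2\},\qquad U^\nu=\{|w|<\beta(\tau)-s^2-1/\nu\}.$$

Let $E=\{\tau\le1/4\}\setminus U$ and $E^\nu=\{\tau\le1/4\}\setminus U^\nu$. These sets are closed and contain 0, and $E^\nu$ decreases to $E$.

The set $U^\nu$ stays away from $\tau=0$, and in the region $\tau<1/4$ its closure lies in $W$. So in this region $E^\nu$ has no nonzero normals outside $W$. On $W$, the function $u=\beta(\tau)-s^2-1/\nu$, together with $w,z',s$, gives $C^1$ coordinates, because $\beta'>0$. In these coordinates $E^\nu$ is described by $u\le|w|$.

By Lemma 3.2 and (15), every element $\xi$ of $N^{k-2}_{E^\nu}$ at a point of $W$ with $\tau<1/4$ satisfies

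$$|\xi-\mu\,dz|\le(C+3)\tau|\mu|$$

for some $\mu$. This estimate is independent of $\nu$. Lemma 3.1 now gives

$$N^{k-2}_E(0)\subset\{\xi:\xi_\tau=0,\ \xi_y=0\}.\tag{16}$$

III. *The problem.* On $\Omega=\{\tau<1/2\}$ take the single system

$$\dot\tau=0,\qquad\dot z=0,\qquad\dot y=e(\tau,z),$$

with $p_0=-\tau(1)$ and $p=(\tau(1),z(1),y(1)-y(0))$. Assumptions (V) and (VI) hold at $\bar x=0$, with $b=0$ and $g=p_0$. Along a trajectory with $\tau>0$, the value of $p$ lies on the graph of $e$, and hence in $U$. Thus $\bar x=0$ is optimal.

The adjoint function is constant, and (11) reads

$$\psi=(0,0,-\xi_y),\qquad-\psi=(\xi_\tau-\lambda_0,\ \xi_z,\ \xi_y).$$

So the multipliers are characterized by $\xi_z=0$ and $\xi_\tau=\lambda_0$. The singular ones are parametrized by $\xi_y\in R^k$. By (16), a multiplier with $\xi\in N_E^{k-2}(0)$ is zero. Q. E. D.

**Remark 3.1.** The transversality condition for convex approximations is included in the method. Normalize $p(\bar z)=0$, and suppose that the constraint is $p\in E'$, where $E'$ is an arbitrary set. Let $E$ be a closed set containing 0, and suppose that, near 0, there is a continuous mapping $\kappa:E\to E'$ with $\kappa(e)=e+o(|e|)$. Then Theorem 3 holds with the normals of $E$.

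Indeed, in the two mappings $G$ in the proof of Theorem 1, one compares $\zeta_1(q')$ with $\kappa(e)$ instead of $e$. This adds an error $o(\varepsilon)$, which is absorbed by doubling $a$. The limit $\delta\to0$ is then taken in the image under $\kappa$ of a compact part of $E$. When $E$ is a convex cone, Lemma 1.1(ii) yields Boltyanskii's transversality condition.

**Remark 3.2.** Theorem 1 also applies to mathematical programming with mixed hypotheses, a subject studied in [19]. Let 0 minimize a Lipschitzian function $g$ on a closed set $S$, subject to $k$ equations $h(x)=0$. Suppose that $h$ is continuous, and differentiable at 0. Take $Q$ to be the whole space, $\Phi_1(x)=(x,h'(0)x)$, and $E=S\times\{0\}$. By definition $N_E^j=N_S^j\times R^k$, so at least one of the relations

$$0\in\lambda_0\partial g(0)+\mu h'(0)+N^0_S(0),\qquad\lambda_0\ge0,\quad(\lambda_0,\mu)\ne0,$$

$$0\in\mu h'(0)+N_S^{k-1}(0),\qquad\mu\ne0,$$

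can be satisfied.

**Remark 3.3.** Theorem 4 shows that the bound on the index is sharp over the class of problems considered. It does not assert that $N^{k-1}_E$ is the smallest possible cone for each individual problem. For instance, when all fields are Lipschitzian and all measurable controls are admitted, the classical theorem [17] gives (A) without any alternative. We have not treated phase constraints, or the more general differentials and discontinuous fields of [15].
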